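\documentclass[11pt]{article}
\usepackage[letterpaper,text={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{itemsep=0mm,topsep=1.2mm}
\setlist[itemize]{itemsep=0mm,topsep=1.2mm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\FF}{\mathbb{F}}

\title{Byzantine Consensus in Equilibrium:\\ How Many Can Fail When Others Can Lie?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many Byzantine faults can consensus tolerate if it must also be an equilibrium for agents who may misreport their inputs?
We consider $n$ agents with independent, identically distributed inputs.
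Up to $f$ are Byzantine, and up to $k\ge1$ others collude, with arbitrary preferences over the decision and no preference for failure.
The decision must be the input of a non-Byzantine agent.
Let $p$ be the probability of the rarest input value.
We show that an exact equilibrium requires $f<pn$, and that in this range its threshold is
\[
k+f=2\Big(\sqrt{p(n-f)}-\sqrt{(1-p)f}\Big)^2
\]
up to an additive $O(\sqrt{n\log n})$.
Above the threshold there is no protocol, even with a trusted mediator.
Below it, when the input probabilities are rational numbers, we give a protocol for synchronous complete networks with private links.
The protocol uses no cryptography and does not need an honest majority.
For uniform bits and $k=o(n)$, the tolerable fraction of faults is thus $1/5$ instead of the classical $1/3$, and we show that in asynchronous networks it is $1/6$.
Exactness matters: if an exponentially small gain from cheating is allowed, the synchronous threshold for uniform bits is $k+3f=n$ to first order.
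\end{abstract}

\section{Introduction}

A distributed protocol may face two kinds of misbehavior.
Byzantine agents act arbitrarily, and rational agents deviate when it pays.
The BAR model \cite{BAR} and the notion of a $(k,f)$-robust equilibrium \cite{ADGH} ask for protocols that withstand both: they should work despite $f$ Byzantine agents, and no $k$ further agents should gain by deviating together.
This paper determines, up to lower order terms, the pairs $(k,f)$ for which synchronous consensus on independent, identically distributed inputs has such a protocol.

Our starting point is the work of Afek, Harel, Jacob-Fanani and Sulamy \cite{AHJS}, on the case $k=n-1$, $f=0$.
They observed that a coalition can always run the protocol on false inputs, so in an equilibrium its inputs must have no effect on the distribution of the decision.
Together with validity, this forces the inputs to be uniform bits, $n$ to be odd, and the decision to be the XOR of the inputs.

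Faults make the conflict between incentives and validity much sharper.
A value that is reported by at most $f$ agents must never be decided, since all of them may be Byzantine.
XOR violates this already for $f=1$.
Majority respects it, but rewards a false report.
We need a decision rule that behaves like majority on lopsided inputs, and yet is independent of any $k+f$ inputs.

We show that such a rule exists essentially as long as $k+f$ is below
\begin{equation}\label{eq_T}
T(n,f)=2\Big(\sqrt{p(n-f)}-\sqrt{(1-p)f}\Big)^2\qquad(0\le f\le pn),
\end{equation}
where $p$ is the smallest probability of an input value.
We then show that throughout this range the agents can evaluate the rule by themselves.
For uniform bits the boundary is
\[
k+f+2\sqrt{f(n-f)}=n .
\]
If one percent of the agents are Byzantine, the largest tolerable coalition has about $0.79n$ members.
At ten percent it has about $0.3n$.
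Beyond twenty percent, in a large network, there is no equilibrium even against a single rational agent, although Byzantine agreement itself is solvable up to one third \cite{PSL}.

\subsection{Our Contributions}

As in \cite{AHJS}, the inputs are independent and identically distributed, and an agent's preferences need not be related to its input.
We assume $k\ge1$ and $2\le k+f<n$.
The protocols are for complete networks with private links, and for input probabilities that are rational numbers.
\begin{description}
\item[(\S\ref{sec_nec})] In any communication model, $(k,f)$-robust consensus requires $f<pn$ and $k+f\le T(n,f)+3\sqrt{n\ln n}$.
\item[(\S\ref{sec_rules}, \S\ref{sec_suf})] In a synchronous network, $f\le pn$ and $k+f\le T(n,f)-6\sqrt{n\ln n}$ suffice, for any number of input values.
The decision is exactly uniform, whatever the Byzantine agents do.
\item[(\S\ref{sec_ris})] When $n>k+3f$, there is a synchronous input sharing protocol that $f$ agents cannot disrupt, and in which $k+f$ agents cannot make their inputs depend on the others' without causing an abort.
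\item[(\S\ref{sec_async})] For asynchronous networks we give bounds that match to first order when $k=o(n)$.
For uniform bits and such $k$, the threshold moves from $n\approx5f$ to $n\approx6f$.
\item[(App.~\ref{sec_approx})] For uniform inputs over a fixed number $r$ of values, allowing an exponentially small gain moves the synchronous threshold to $k+(r+1)f\approx n$.
\end{description}
At $f=0$ the threshold is about $2pn$.
Hence, for a fixed input distribution and large $n$, the impossibility of multi-valued consensus does not extend to small coalitions, contrary to a conjecture in \cite{AHJS}.

\subsection{Related Work}

Equilibria for leader election and consensus in networks of rational agents were introduced in \cite{ADH,AGLS}.
The closest work to ours is \cite{AHJS}, and Theorem~\ref{th_rule} adapts its false-input argument.
Rational consensus with crash failures is studied in \cite{BCZ,HV}, and agreement against a rational adversary in \cite{GKTZ}.
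The protocols of \cite{TRAP,SNARE} combine Byzantine and rational agents, using rewards to deter coalitions that would profit from disagreement.
Our coalitions try to influence which value is agreed upon, and there are no payments.
Without incentives, the validity condition that we use is known as strong validity.
For $r$ values, in synchronous networks without cryptography, it is achievable exactly when $n>\max(3,r)f$ \cite{Neiger,FG}.

General theorems convert a $(k,f)$-robust equilibrium with a mediator into one without, when $n>3k+3f$ in synchronous networks \cite{ADGH} and when $n>4k+4f$ in asynchronous ones \cite{ADGeH}.
They take the mediated equilibrium as given.
For consensus, its existence turns out to be the bottleneck.
Our synchronous protocol also has to work when $k+f>n/2$.
It combines the verifiable secret sharing of \cite{BGW}, used for simultaneous broadcast as in \cite{CGMA}, with the simultaneous round used in \cite{ADH}.
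Protocols with separate guarantees for two corruption thresholds appear in \cite{FHM,FHHW}.

The decision rules that we need are correlation immune functions \cite{Sieg} with prescribed zeros.
The bound on such rules (Theorem~\ref{th_bound}) is an instance of the polynomial method of Tiet\"av\"ainen \cite{Tiet}, and we claim no novelty for that method.
For $f=0$ a sharper bound on $t$-wise independent bits is in \cite[Theorem 27]{BGP}, and the curve \eqref{eq_T} is a form of the semicircle law discussed in \cite{SW}.
Bazzi \cite{Bazzi} showed that Tiet\"av\"ainen's bound is tight up to a constant factor for $t$-wise independent uniform bits with small $t$.
We need more than a single distribution: the whole input distribution must be split into $t$-wise independent parts, one for each decision value, with $t$ linear in $n$.
We obtain this from an $L^1$ inequality (Lemma~\ref{lem_one}).
Its proof borrows two ideas.
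One is the comparison of an extremal polynomial with integer roots to a square \cite{PYY}.
The other is to treat products of values at adjacent integers as a quadratic form, as in Brady's work on sieves \cite{Brady}.

\section{Model}\label{sec_model}

There is a set $V$ of $n$ agents, and every two are joined by a private, authenticated link.
Except in Section~\ref{sec_async}, our protocols are synchronous: all messages of a round are chosen before any of them is received.
There are no computational restrictions.

Agent $i$ has a private input $x_i\in\X=\{0,\dots,r-1\}$, where $r\ge2$.
The inputs are drawn independently from a known distribution $\mu$ of full support.
A set $B$ of agents, fixed before the run, is \emph{Byzantine} and may use any strategy.

\begin{definition}[Outcome]
A run has \emph{outcome} $v\in\X$ if every agent outside $B$ decides (termination), all of them decide $v$ (agreement), and $v$ is the true input of one of them (validity).
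Any other run has outcome $\bot$.
In particular, the outcome is $\bot$ if an agent outside $B$ aborts.
\end{definition}

\begin{definition}[Tolerance]
A protocol is \emph{$f$-tolerant} if for all inputs, all $B$ with $|B|\le f$ and all strategies of $B$, the outcome is different from $\bot$ with probability $1$ when the agents outside $B$ follow the protocol.
\end{definition}

For $r=2$ this is ordinary Byzantine agreement.

\subsection{Coalitions}

Every non-Byzantine agent $i$ has a utility $u_i:\X\cup\{\bot\}\to[0,1]$ over outcomes.
We assume only \emph{solution preference} \cite{ADH,AHJS}, namely that $u_i(\bot)\le u_i(v)$ for all $v$.
The members of a coalition know each other's inputs.
When they deviate, they may share all their information with each other and with the Byzantine agents.

\begin{definition}[$(k,f)$-robust Consensus]\label{def_robust}
An $f$-tolerant protocol is \emph{$(k,f)$-robust} if the following holds for all utilities with solution preference.
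For all disjoint sets $B,C$ with $|B|\le f$ and $|C|\le k$, every strategy of $B$ and all inputs of $C$, no joint deviation of $C$ increases the expected utility of any of its members, when the remaining agents follow the protocol.
\end{definition}

The definition follows \cite{ADGH,ADGeH}, and our results on it hold for its usual variants.
In our impossibility proofs \emph{every} member of the coalition gains.
Our $(k,f)$-robust protocols are also \emph{immune}: the Byzantine agents cannot change the expected utility of anyone else.

\subsection{Notations}

\begin{itemize}
\item $t=k+f$. In statements about $(k,f)$-robustness, $k\ge1$, $f\ge0$ and $2\le t<n$.
\item $p=\min_v\mu(v)\le1/2$, and $q=1-p$.
\item $h(\beta)=\big(\sqrt{p(1-\beta)}-\sqrt{q\beta}\big)^2$. It decreases from $p$ to $0$ on $[0,p]$, and $T(n,f)=2nh(f/n)$.
\item $\#_v(x)$ is the number of coordinates of $x$ equal to $v$.
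\item A function on $\X^n$ has \emph{degree} at most $t$ if it is a sum of functions that depend on at most $t$ coordinates each. Expectations are under $\mu^n$, and $\E[Y;\mathcal A]$ means $\E[Y\mathbf 1_{\mathcal A}]$.
\end{itemize}
We use Hoeffding's inequality in the following form.
A binomial variable with at most $n$ trials exceeds its mean by $s$ or more with probability at most $e^{-2s^2/n}$, and the same holds for the lower tail.

\begin{definition}[Rules]
A \emph{rule} for $n$ agents assigns to each $x\in\X^n$ a probability vector $F(x)=(F_v(x))_{v\in\X}$.
It is \emph{$f$-valid} if $F_v(x)=0$ whenever $\#_v(x)\le f$.
It is \emph{$t$-balanced} if $\E[F_v\mid x_S]=\E F_v$ for all $v$ and all $S\subseteq V$ with $|S|\le t$.
\end{definition}

Equivalently, $F$ is $t$-balanced if $\E[F_vP]=\E F_v\cdot\E P$ for all $v$ and all $P$ of degree at most $t$.

\section{Necessary Conditions for $(k,f)$-robust Consensus}\label{sec_nec}

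\begin{theorem}\label{th_nec}
If there is a $(k,f)$-robust consensus protocol, then $f<pn$ and
\[
k+f\le T(n,f)+3\sqrt{n\ln n}.
\]
\end{theorem}

The theorem follows by combining the next two, which are proved in Sections~\ref{sec_torule} and~\ref{sec_bound}.

\begin{theorem}\label{th_rule}
Let $F(x)$ be the distribution of the decision when all agents follow a $(k,f)$-robust protocol on inputs $x$.
Then $F$ is $f$-valid and $(k+f)$-balanced.
\end{theorem}

\begin{theorem}\label{th_bound}
If there is an $f$-valid, $t$-balanced rule for $n$ agents with $t\ge1$, then $f+1\le pn$ and $t\le T(n,f)+3\sqrt{n\ln n}$.
\end{theorem}

The only misbehavior used in the proof, by either kind of agent, is to run the protocol correctly on a false input.
Theorem~\ref{th_nec} therefore holds for every topology, and also in the presence of broadcast channels or a trusted mediator.

\subsection{A Robust Protocol Computes a Balanced Rule}\label{sec_torule}

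A lie may lead to a decision that is nobody's true input, and such a decision is worthless to the liar.
The proof below chooses lies for which this cannot happen.

\begin{proof}[Proof of Theorem~\ref{th_rule}]
If $\#_v(x)\le f$, regard the holders of $v$ as Byzantine agents that happen to follow the protocol.
Tolerance gives $F_v(x)=0$, so $F$ is $f$-valid.

Fix a set $S$ of size $t$, an agent $i\in S$ and a vector $y\in\X^{S\setminus\{i\}}$, and let
\[
G_v(a)=\E[F_v\mid x_i=a,\ x_{S\setminus\{i\}}=y].
\]
We show that $G_v(a)$ does not depend on $a$.
Split $S$ into a coalition $C\ni i$ of size $k$ and a Byzantine set $B$ of size $f$.
The agents of $B$ run the protocol on the inputs $y_B$.
The true inputs of $C$ are $a$ and $y_{C\setminus\{i\}}$.
All its members have utility $1$ for outcome $v$ and $0$ otherwise, so by following the protocol they get $G_v(a)$.

Suppose that $i$ acts as if its input were $a'$.
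Then $v$ is decided with probability $G_v(a')$.
Whenever this happens, at least $f+1$ agents have acted on the input $v$.
If $a'\ne v$, one of them lies outside $B\cup\{i\}$, so the outcome is indeed $v$.
Robustness gives
\[
G_v(a')\le G_v(a)\qquad\text{for all $a$ and all $a'\ne v$}.
\]
Thus $G_v$ has a single value $g_v$ on $\X\setminus\{v\}$, and $G_v(v)=g_v+\Delta_v$ with $\Delta_v\ge0$.
For every $a$ we have $1=\sum_vG_v(a)=\sum_vg_v+\Delta_a$.
Hence all the $\Delta_v$ are equal, and it suffices to show that one of them is $0$.

Since $t\ge2$, there is an agent $j\in S\setminus\{i\}$.
If $j\in C$, take $v=y_j$.
Then $v$ is the true input of a non-Byzantine agent.
If $j\in B$, take any $v\ne y_j$.
Then at most $f$ agents of $B\cup\{i\}$ act on the input $v$, so whenever $v$ is decided some other agent truly holds it.
In both cases the lie $a'=v$ earns the full $G_v(v)$, and therefore $\Delta_v=0$.

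We have shown that $\E[F_v\mid x_S]$ is unchanged by altering any one coordinate, so it is constant.
The claim for smaller sets follows by averaging.
\end{proof}

\subsection{Proving Theorem~\ref{th_bound}}\label{sec_bound}

Let $z_1,\dots,z_n$ be independent bits with mean $p$, and let $N=\sum_iz_i$.
Every function $\Psi$ of $z$ is an orthogonal sum $\sum_{l=0}^n\Psi^{=l}$, where $\Psi^{=l}$ is a linear combination of the products $\prod_{i\in S}(z_i-p)$ with $|S|=l$.
We write $\Psi^{\le d}=\sum_{l\le d}\Psi^{=l}$ and $\|\Psi\|^2=\E|\Psi|^2$.
The following functions are used for both sides of the threshold.

\begin{lemma}\label{lem_prod}
For $\beta\in[0,p]$ and a complex $\zeta$ with $|\zeta|=1$, let
\[
\Psi_{\beta,\zeta}(z)=\prod_{i=1}^n\psi(z_i),\qquad\psi(0)=\sqrt{(1-\beta)/q},\quad\psi(1)=\zeta\sqrt{\beta/p}.
\]
Then $\|\Psi_{\beta,\zeta}^{=l}\|^2=\binom nl\delta^l(1-\delta)^{n-l}$ for some $\delta\in[h(\beta),1]$, and $\delta=h(\beta)$ when $\zeta=1$.
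\end{lemma}

\begin{proof}
We have $\E|\psi|^2=1$.
Write $\psi=\E\psi+(\psi-\E\psi)$ and expand the product.
This gives the formula with $\delta=1-|\E\psi|^2$.
Finally, $\E\psi=\sqrt{q(1-\beta)}+\zeta\sqrt{p\beta}$ and $\big(\sqrt{q(1-\beta)}+\sqrt{p\beta}\big)^2+h(\beta)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_bound}]
Choose $v$ with $\mu(v)=p$, and let $z_i$ indicate that $x_i=v$.
By validity $F_v(v,\dots,v)=1$, so $\E F_v>0$.
Let $Q(z)$ be a real function of degree at most $d$, where $2d+1\le t$.
Since $F$ is $t$-balanced and $F_v$ vanishes when $N\le f$,
\begin{equation}\label{eq_pos}
\E[(N-f-1)Q^2]=\frac{\E[F_v\,(N-f-1)Q^2]}{\E F_v}\ge0 .
\end{equation}
Taking $Q=1$ gives $pn\ge f+1$.

Now let $\Psi=\Psi_{f/n,1}$, $d=\lfloor nh(f/n)+\sqrt{2n\ln n}\rfloor$ and $Q=\Psi^{\le d}$.
The function $\Psi^2$ is the relative density of $n$ independent bits with mean $f/n$, so $\E[(N-f-1)\Psi^2]=-1$.
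By Lemma~\ref{lem_prod} and Hoeffding's inequality, $\|\Psi-Q\|^2\le n^{-4}$.
As $|N-f-1|\le n-1$,
\[
\E[(N-f-1)Q^2]\le-1+(n-1)\|\Psi-Q\|\,\|\Psi+Q\|\le-1+2(n-1)/n^2<0 .
\]
By \eqref{eq_pos} we must have $t\le2d\le T(n,f)+3\sqrt{n\ln n}$.
\end{proof}

\section{Balanced Rules up to the Threshold}\label{sec_rules}

\begin{theorem}\label{th_exist}
If $0\le f\le pn$, $n\ge2$ and $1\le t\le T(n,f)-6\sqrt{n\ln n}$, then there is an $f$-valid, $t$-balanced rule with $\E F_v=1/r$ for all $v$.
If the probabilities $\mu(v)$ are rational, the values of the rule can be taken rational.
\end{theorem}

The hypotheses of the theorem are in force throughout this section.
Since $T(n,f)\le2pn\le n$, they imply $n>100$, $r\le1/p\le n$ and $f<pn$.

\subsection{Correcting the Uniform Rule}

The uniform rule $F_v=1/r$ is balanced, but it is not valid on inputs in which some value is scarce.
We overwrite it on these inputs, and cancel the effect by a small change on all other inputs.
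This is possible because of the following lemma, proved in Section~\ref{sec_lemmas}.

\begin{lemma}\label{lem_many}
For every $v\in\X$ and every real $P$ of degree at most $t$,
\[
\E[\,|P|\,;\,\#_v\le f\,]\le4n^{-4}\,\E|P| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th_exist}]
Let $\mathcal B$ be the set of $x$ for which $\#_v(x)\le f$ for some $v$, and let $\mathcal G$ be its complement.
Summing Lemma~\ref{lem_many} over $v$ gives $\E[|P|;\mathcal B]\le4n^{-3}\E|P|$, and hence
\begin{equation}\label{eq_badgood}
\E[|P|;\mathcal B]\le8n^{-3}\,\E[|P|;\mathcal G]\qquad\text{for all $P$ of degree at most $t$}.
\end{equation}
For $x\in\mathcal B$, let $F(x)$ put all its mass on a most frequent value of $x$.
That value appears at least $n/r\ge pn>f$ times.

Fix $v\ne0$, and consider the linear functional
\[
P|_{\mathcal G}\ \longmapsto\ -\E[(F_v-1/r)P\,;\mathcal B]
\]
on the restrictions to $\mathcal G$ of the functions of degree at most $t$.
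By \eqref{eq_badgood} it is well defined, and its norm with respect to $L^1(\mathcal G,\mu^n)$ is at most $8n^{-3}$.
By the Hahn--Banach theorem it has the form $\E[e_vP;\mathcal G]$, for a function $e_v$ on $\mathcal G$ with $|e_v|\le8n^{-3}$.
Put $e_0=-\sum_{v\ne0}e_v$, and define $F_v=1/r+e_v$ on $\mathcal G$ for all $v$.

Every $|e_v|$ is at most $8r/n^3\le1/r$, so $F(x)$ is a probability vector.
The rule is $f$-valid, because validity imposes no condition on $\mathcal G$.
For $v\ne0$ we have $\E[(F_v-1/r)P]=0$ for all $P$ of degree at most $t$, and summing gives the same for $v=0$.
Thus $F$ is $t$-balanced with $\E F_v=1/r$.

These requirements are linear equations and inequalities in the values of $F$.
If $\mu$ is rational so are their coefficients, and a feasible rational system has a rational solution.
\end{proof}

\subsection{Proving Lemma~\ref{lem_many}}\label{sec_lemmas}

Let $w_l=\binom nlp^lq^{n-l}$.
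We first reduce the lemma to a statement in one variable.

\begin{lemma}\label{lem_one}
For every real polynomial $R$ of degree at most $t$ and every integer $0\le j\le f$,
\[
w_j|R(j)|\le4n^{-5}\sum_{l=f+1}^nw_l|R(l)| .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_many}]
We may assume that $v$ has probability exactly $p$.
Otherwise split $v$ into two symbols $v',v''$, with $v'$ of probability $p$.
The degree of $P$ does not increase, and $\#_v\le f$ implies $\#_{v'}\le f$.
The argument below does not use the probabilities of the other symbols.

Let $\#_v(x)=j\le f$.
For $l\ge j$, form $x^{(l)}$ by choosing uniformly $l-j$ of the coordinates that differ from $v$, and changing them to $v$.
Among $m$ given coordinates that differ from $v$, the probability that exactly a prescribed $a$ of them are changed is
\[
\frac{(l-j)_a\,(n-l)_{m-a}}{(n-j)_m},
\]
where $(y)_a$ is the falling factorial.
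This is a polynomial in $l$ of degree $m$.
Hence $\E P(x^{(l)})=R_x(l)$ for $j\le l\le n$, where $R_x$ is a polynomial of degree at most $t$ with $R_x(j)=P(x)$.
By Lemma~\ref{lem_one},
\[
w_j|P(x)|\le4n^{-5}\sum_{l>f}w_l\,\E|P(x^{(l)})| .
\]
If $x$ is drawn from $\mu^n$ conditioned on $\#_v=j$, then $x^{(l)}$ is distributed as $\mu^n$ conditioned on $\#_v=l$.
Averaging therefore gives $\E[|P|;\#_v=j]\le4n^{-5}\E|P|$.
Sum over the at most $n$ values of $j$.
\end{proof}

To prove Lemma~\ref{lem_one}, put $d=\lceil t/2\rceil$ and $s=\sqrt{6n\ln n}$.
The bound on $t$ gives
\begin{equation}\label{eq_d}
d\le nh(f/n)-s\le pn-1 .
\end{equation}
We need two facts about polynomials of degree $d$.
Their squares have little weight on $\{0,\dots,f\}$, and they have noticeable weight on some two \emph{adjacent} integers.

\begin{lemma}\label{lem_square}
Let $A$ be a nonzero real polynomial of degree at most $d$, and let $M=\sum_{l=0}^nw_lA(l)^2$.
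\begin{enumerate}
\item $w_jA(j)^2\le(n+1)n^{-12}M$ for all integers $0\le j\le f$.
\item For some $l\in\{1,\dots,n\}$, both $w_{l-1}A(l-1)^2$ and $w_lA(l)^2$ are at least $n^{-4}M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi_l=\sqrt{w_l}\,A(l)$.
We regard $A(N)$ as a function of the bits $z$ of Section~\ref{sec_bound}.
It has degree at most $d$ and squared norm $M$.

(1) Let $\beta=j/n$ and $b_l=\binom nl\beta^l(1-\beta)^{n-l}$.
For $|\zeta|=1$,
\[
\Big|\sum_l\sqrt{b_l}\,\varphi_l\,\zeta^l\Big|=\big|\E[A(N)\Psi_{\beta,\zeta}]\big|\le\sqrt M\,\|\Psi_{\beta,\zeta}^{\le d}\|\le\sqrt M\,e^{-s^2/n}=\sqrt M\,n^{-6}.
\]
The second inequality uses Lemma~\ref{lem_prod}, $h(\beta)\ge h(f/n)$, \eqref{eq_d} and Hoeffding's inequality.
Each coefficient of a polynomial is bounded by its maximum modulus on the unit circle, so $b_j\varphi_j^2\le n^{-12}M$.
Since $j$ is the mode of the distribution $(b_l)$, we have $b_j\ge1/(n+1)$.

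(2) Let $\mathrm{Var}_i$ denote the variance over $z_i$ with the other bits fixed.
By orthogonality,
\[
\sum_i\E\,\mathrm{Var}_iA(N)=\sum_ll\,\|A(N)^{=l}\|^2\le dM .
\]
The left side equals $\sum_{l=1}^nc_l(A(l)-A(l-1))^2$, where $c_l=ql\,w_l=p(n-l+1)\,w_{l-1}$.
Expanding the squares gives
\[
\sum_{l=1}^n2\sqrt{pq\,l(n-l+1)}\;\varphi_{l-1}\varphi_l\ \ge\ \sum_{l=0}^n\big(ql+p(n-l)\big)\varphi_l^2-dM\ \ge\ (pn-d)M\ \ge\ M,
\]
where we used $q\ge p$ and \eqref{eq_d}.
There are $n$ terms on the left, and each coefficient is at most $n$.
So $\varphi_{l-1}\varphi_l\ge M/n^2$ for some $l$.
Both factors have absolute value at most $\sqrt M$, and hence both have absolute value at least $\sqrt M/n^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_one}]
Write $\|R\|_1=\sum_{l=0}^nw_l|R(l)|$.
Since $2d\le n$, this is a norm on the polynomials of degree at most $2d$.
It suffices to prove, for all such $R$ and all $j\le f$, that
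\begin{equation}\label{eq_goal}
w_j|R(j)|\le2n^{-5}\|R\|_1 .
\end{equation}
Indeed, summing \eqref{eq_goal} shows that the terms $l\le f$ make up at most half of $\|R\|_1$, and the lemma follows.

\emph{The worst polynomial has integer roots.}
Fix $j$.
Among the polynomials that minimize $\|R\|_1$ subject to $R(j)=1$, choose one with the most zeros in $\{0,\dots,n\}$.
Suppose that it has fewer than $2d$.
Let $Z$ be the monic polynomial with simple roots at these zeros and at $j$.
Its degree is at most $2d$, and there is a point of $\{0,\dots,n\}$ at which neither $R$ nor $Z$ vanishes.
The function $\lambda\mapsto\|R+\lambda Z\|_1$ is affine around $0$, up to the first value of $\lambda$ in each direction at which a new zero appears.
By minimality it is constant there.
A new zero does appear in at least one direction, which contradicts the choice of $R$.

It is therefore enough to prove \eqref{eq_goal} for $R(y)=\prod_{i=1}^{2d}(y-a_i)$, where $a_1<\dots<a_{2d}$ lie in $\{0,\dots,n\}\setminus\{j\}$.

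\emph{Away from its roots it is close to a square.}
Write $R=A_1A_2$, where $A_1$ is the product of the factors with odd $i$ and $A_2$ of those with even $i$.
We claim that
\begin{equation}\label{eq_ratio}
n^{-1}A_1(m)^2\le|R(m)|\le nA_1(m)^2\qquad\text{for all $m\in\{0,\dots,n\}$ with $R(m)\ne0$}.
\end{equation}
If $n\ge y_1>y_2>\dots\ge1$, then the alternating product $y_1y_2^{-1}y_3\cdots$ lies in $[1,n]$, as one sees by pairing consecutive factors in the two possible ways.
Apply this to the distances from $m$ to the roots on each side of it.
The roots on the left, starting from $a_1$, contribute a factor in $[1,n]$ to $|A_1(m)/A_2(m)|$.
The roots on the right, starting from $a_{2d}$, contribute a factor in $[1/n,1]$.
This proves \eqref{eq_ratio}.

\emph{Its roots cannot cover all the weight of that square.}
Apply Lemma~\ref{lem_square} to $A_1$.
The two adjacent integers of part 2 are not roots of $A_1$.
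They are not both roots of $A_2$, because an integer root of $A_1$ lies strictly between any two roots of $A_2$.
So one of them is not a root of $R$, and \eqref{eq_ratio} gives $\|R\|_1\ge n^{-5}M$.
By part 1 and \eqref{eq_ratio},
\[
w_j|R(j)|\le n(n+1)n^{-12}M\le2n^{-5}\|R\|_1 .\qedhere
\]
\end{proof}

\section{Sufficient Conditions for $(k,f)$-robust Consensus}\label{sec_suf}

\begin{theorem}\label{th_suf}
Suppose that the probabilities $\mu(v)$ are rational, $f\le pn$, and
\[
k+f\le T(n,f)-6\sqrt{n\ln n}.
\]
Then the synchronous complete network has a $(k,f)$-robust consensus protocol with $O(f+1)$ rounds.
Its decision is uniform on $\X$ for every strategy of the Byzantine agents.
\end{theorem}

The agents will share their inputs and apply the rule of Theorem~\ref{th_exist}.
Sending the inputs in the clear does not work.
A Byzantine agent could send conflicting values, and influence how the conflict is resolved after it has seen all other inputs.
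The usual guarantees of verifiable secret sharing do not suffice either, since the deviators may be a majority.
We use secret sharing to commit the Byzantine agents, and a simultaneous opening to control the larger set.

\subsection{The Robust Input Sharing Problem}\label{sec_ris}

The following problem plays the role that Resilient Input Sharing has in \cite{AHJS}.
Let $\FF$ be a finite field with more than $n$ elements, and identify the agents with distinct nonzero elements of $\FF$.
Given a set $D$ of \emph{deviators}, the agents of $H=V\setminus D$ are called \emph{followers}.

\begin{definition}[$(t,f)$-robust Input Sharing]
Each agent $i$ has a secret $s_i\in\FF$.
After a fixed number of rounds it outputs a vector in $\FF^n$ or aborts.
For every set $D$, with any fixed secrets and any strategy:
\begin{enumerate}
\item \textbf{Completion}: if $|D|\le f$, no follower aborts.
\item \textbf{Independence}: if $|D|\le t$, there is a random variable $\xi\in\FF^D$, whose distribution does not depend on $s_H$, such that in every run either some follower aborts or all followers output $(s_H,\xi)$.
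\end{enumerate}
\end{definition}

\begin{theorem}\label{th_share}
If $f\le t$ and $n>t+2f$, then Algorithm~\ref{alg_share} solves $(t,f)$-robust input sharing in $O(f+1)$ synchronous rounds.
\end{theorem}

Missing or malformed messages are replaced by default values.
An agent that detects a problem raises a private \emph{flag}.
It continues to take part, and aborts at the end.
We use two subroutines.

To \emph{compare} values, every agent sends its value to all, and raises its flag if more than $f$ agents report a different one.
If the followers agree and $|D|\le f$, none of them raises a flag.
If they disagree and $|D|\le t$, some follower's value is held by at most half of the followers.
That follower raises its flag, because $|H|/2\ge(n-t)/2>f$.

To \emph{announce} a message, its sender uses a deterministic Byzantine broadcast protocol for $f$ faults.
For $n>3f$ there is such a protocol with $O(f+1)$ rounds \cite{PSL,GM}: if $|D|\le f$, all followers obtain the same value, and this is the sender's message if the sender is a follower.
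The protocol is stopped after its prescribed number of rounds.
The sender takes its own message as its result, and the agents compare their results.
The announcement \emph{succeeds} if all followers hold the same result.
Thus for $|D|\le f$ every announcement succeeds and no follower raises a flag in it.
For $|D|\le t$, an announcement that fails makes some follower abort.

\begin{algorithm}[ht]
\caption{$(t,f)$-robust input sharing. Steps 1--6 follow \cite{BGW}.}\label{alg_share}
Steps 1--6 are run in parallel for every \emph{dealer} $i\in V$.
\begin{enumerate}
\item The dealer picks a uniformly random symmetric polynomial $W_i(X,Y)$ over $\FF$, of degree at most $t$ in each variable, with $W_i(0,0)=s_i$. It sends each agent $j$ the \emph{row} $g_j(Y)=W_i(j,Y)$, as a list of $t+1$ coefficients.
\item Each $j$ sends $g_j(l)$ to each $l$. Each $l$ then announces the agents $j$ whose value differed from $g_l(j)$. Every such pair $\{j,l\}$ is \emph{disputed}.
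\item The dealer announces $W_i(j,l)$ for every disputed pair.
\item Each agent announces whether it is \emph{unhappy}, meaning that the value announced for one of its disputed pairs contradicts its row.
\item The dealer announces the rows of the unhappy agents, who adopt them.
\item Each $l$ announces a vote. It \emph{accepts} if it is not unhappy and $g_j(l)=g_l(j)$ for every row $g_j$ announced in Step 5. If at least $n-f$ agents accept, the \emph{share} of each $j$ is $g_j(0)$. Otherwise all shares are $0$.
\item In a single round, every agent sends all its shares to all agents. For each dealer $i$, each agent looks for a polynomial $\sigma_i$ of degree at most $t$ that agrees with at least $n-f$ of the shares it received, and sets $\hat s_i=\sigma_i(0)$. If there is none, it sets $\hat s_i=0$ and raises its flag.
\item Each $j$ raises its flag if $\hat s_j\ne s_j$. The agents compare their vectors $\hat s$. An agent aborts if its flag is raised, and otherwise outputs $\hat s$.
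\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th_share}]
The polynomial in Step 7 is unique if it exists, since two candidates agree on at least $n-2f>t$ points.

\emph{Completion.}
Let $|D|\le f$, so that all announcements succeed.
Fix a dealer.
We claim that the followers' shares lie on a polynomial of degree at most $t$.
This is clear if fewer than $n-f$ agents accept.
Otherwise there is a set $J$ of $t+1\le n-2f$ accepting followers.
The final row of every follower $j$ satisfies $g_j(l)=g_l(j)$ for all $l\in J$.
If $j$ is unhappy, this follows from the vote of $l$.
If not, a mismatch would have made the pair disputed, and one of the two would have been unhappy.
Let $\lambda_l$ be the Lagrange coefficients for evaluating at $0$ from the points of $J$.
Then
\[
g_j(0)=\sum_{l\in J}\lambda_lg_j(l)=\sum_{l\in J}\lambda_lg_l(j),
\]
and the right side is a polynomial in $j$ of degree at most $t$, as claimed.

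Every follower recovers this polynomial in Step 7.
If the dealer $i$ is a follower, then no follower is unhappy, all followers accept, and the polynomial is $W_i(X,0)$.
So all followers obtain the same vector $\hat s$, with $\hat s_H=s_H$, and none of them raises a flag.

\emph{Independence.}
Let $|D|\le t$, and fix the coins of the deviators.
Let $\mathcal R$ be the list of rows $W_i(j,Y)$ with $i\in H$ and $j\in D$.
Its distribution does not depend on $s_H$.
Indeed, with $Z(X)=\prod_{j\in D}(1-X/j)$, adding $cZ(X)Z(Y)$ to $W_i$ is a bijection that adds $c$ to the secret and preserves these rows.

Consider the run until the first failed announcement is completed, or until the end of Step 6 if none fails.
We claim that in this part of the run $\mathcal R$ determines all that the deviators receive, all messages inside announcements, and all messages in the instances whose dealer is a deviator.
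This follows by induction on the rounds.
The announcement subroutine is deterministic, and so is the behavior of the followers in an instance with a deviating dealer.
In an instance whose dealer is a follower:
\begin{itemize}
\item the private messages from followers to a deviator $j$ are the row of $j$ and values of that row;
\item whether a follower names a deviator $j$ in Step 2 depends only on the row of $j$ and on the message that $j$ sent;
\item a pair of followers is never disputed, a follower is never unhappy, and every follower accepts;
\item consequently, everything that the dealer announces is read from the rows of deviators.
\end{itemize}
This proves the claim.
In particular, $\mathcal R$ determines whether an announcement fails.
If one does, some follower aborts, and we set $\xi=0$.

Otherwise $\mathcal R$ determines the followers' shares for all dealers in $D$.
It also determines the messages of the deviators in Step 7, because they are chosen before the followers' messages of that round arrive.
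Let $\xi$ be the vector $\hat s_D$ computed by the first follower, in a fixed order of the agents.
In both cases $\xi$ is a function of $\mathcal R$ and the deviators' coins, so its distribution does not depend on $s_H$.
If no follower aborts, the comparison in Step 8 shows that all followers hold the same vector.
Each of them has checked its own coordinate, so this vector is $(s_H,\xi)$.
\end{proof}

\noindent\textbf{Remark}: Simultaneity is used only in Step 7.
If $n>3t$ it can be dropped, by running the algorithm with $t$ in place of $f$.
The followers' shares alone then determine $\xi$, even if the deviators see the messages sent to them in a round before they choose their own.

\subsection{Completing the Proof}

Let $F$ be an $f$-valid rule whose values are rational, with common denominator $L$.
Fix a map $\Phi:\X^n\times\mathbb Z_L\to\X$ such that $\Phi(x,\rho)=v$ for exactly $LF_v(x)$ residues $\rho$.
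Choose $\FF$ large enough to encode the pairs in $\X\times\mathbb Z_L$, and decode unused field elements as $(0,0)$.

The protocol $\Pi_F$ is as follows.
Agent $i$ draws a uniform $\rho_i\in\mathbb Z_L$, and runs Algorithm~\ref{alg_share} with the secret $(x_i,\rho_i)$.
Unless it aborts, it obtains pairs $(\hat x_j,\hat\rho_j)$ and decides $\Phi(\hat x,\sum_j\hat\rho_j)$.

\begin{lemma}\label{lem_compile}
If $n>k+3f$, then $\Pi_F$ is $f$-tolerant.
Moreover, let $B,C$ be as in Definition~\ref{def_robust}, let $S=B\cup C$, and fix the inputs and strategies of $S$.
There are random variables $y\in\X^S$ and $v^*\in\X$ such that:
\begin{enumerate}
\item $y$ is independent of $x_{V\setminus S}$, and given both, $v^*$ has distribution $F(y,x_{V\setminus S})$;
\item the outcome is $v^*$ or $\bot$, and it is $v^*$ if $C$ follows the protocol.
\end{enumerate}
\end{lemma}

\begin{proof}
If only $B$ deviates, Theorem~\ref{th_share} shows that all other agents obtain the same vector, which is correct outside $B$.
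Their decision appears more than $f$ times in $\hat x$, so it is the input of an agent outside $B$.
Thus $\Pi_F$ is $f$-tolerant.

Apply independence with $D=S$ if $C$ deviates, and with $D=B$ if it does not.
In both cases the entries of $(s_H,\xi)$ indexed by $S$ are independent of the secrets outside $S$.
Let $y$ be the inputs encoded in these entries, and let $v^*$ be the decision computed from $(s_H,\xi)$.
Some agent lies outside $S$, so $\sum_j\hat\rho_j$ is uniform given $y$ and $x_{V\setminus S}$.
Both statements follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_suf}]
Since $f/n\le p\le1/2$,
\[
k+f<T(n,f)\le\big(\sqrt{n-f}-\sqrt f\big)^2=n-2\sqrt{f(n-f)}\le n-2f .
\]
So Lemma~\ref{lem_compile} applies to the rule of Theorem~\ref{th_exist}.
That rule is $t$-balanced with $\E F_v=1/r$, so $v^*$ is uniform for all inputs and strategies of $B\cup C$.
If $C$ follows the protocol, a member $i$ gets $\frac1r\sum_vu_i(v)$.
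If $C$ deviates, the outcome is $v^*$ or $\bot$, and by solution preference $i$ gets at most the same amount.
\end{proof}

\begin{corollary}\label{cor_five}
For uniform binary inputs, synchronous $(k,f)$-robust consensus requires $n\ge5f-9\sqrt{n\ln n}$, and is possible if $n\ge5f+3k+18\sqrt{n\ln n}$.
\end{corollary}

\begin{proof}
For $p=1/2$ and $f\le n/2$,
\begin{equation}\label{eq_five}
T(n,f)-f=(n-5f)\cdot\frac{\sqrt{n-f}}{\sqrt{n-f}+2\sqrt f},
\end{equation}
and the fraction lies in $[1/3,1]$.
Apply Theorems~\ref{th_nec} and~\ref{th_suf}.
\end{proof}

In the positive part of the corollary $n>3t$, so by the remark above it does not depend on simultaneous messages.
For any fixed rational $\mu$ and $k=o(n)$, solving $T(n,f)=f$ gives the critical ratio
\[
\frac nf=1+\frac{\big(\sqrt{1-p}+\sqrt{1/2}\big)^2}{p}.
\]
For three equally likely values this is about $7.96$, whereas $n>3f$ suffices when there are no incentives.

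\section{Asynchronous Networks}\label{sec_async}

We now let a scheduler choose the order in which messages arrive.
It must deliver every message eventually.
It may cooperate with the deviators, but it cannot read messages between followers.
Tolerance and robustness are required for every scheduler, as in \cite{ADGeH}.
The agents may now have to decide without hearing from $f$ of them, and this shifts the threshold.

\begin{theorem}\label{th_async}
In an asynchronous complete network with private links:
\begin{enumerate}
\item $(k,f)$-robust consensus requires $f<p(n-f)$ and $k+f\le T(n-f,f)+3\sqrt{n\ln n}$.
\item Let $m=n-k-f$. If $\mu$ is rational, $n>4(k+f)$, $f\le pm$ and $k+f\le T(m,f)-6\sqrt{n\ln n}$, then $(k,f)$-robust consensus is possible.
\end{enumerate}
\end{theorem}

By \eqref{eq_five}, applied with $n-f$ and with $m$ in place of $n$, we get:

\begin{corollary}
For uniform binary inputs, asynchronous $(k,f)$-robust consensus requires $n\ge6f-9\sqrt{n\ln n}$, and is possible if $n\ge6f+4k+18\sqrt{n\ln n}$.
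\end{corollary}

For part 2 we use the perfectly secure asynchronous computation of Ben-Or, Canetti and Goldreich, applied to the identity function.

\begin{theorem}[\cite{BCG}]\label{th_bcg}
If $n>4t$, there is an asynchronous protocol on secrets $s_i\in\FF$ with the following property, for every scheduler and every set $D$ of at most $t$ deviators with fixed secrets and strategy.
With probability $1$ all followers output the same set $K$ of at least $n-t$ agents and the same values $(\hat s_i)_{i\in K}$.
For every follower $i\in K$ we have $\hat s_i=s_i$, and the distribution of $(K,\hat s_{K\cap D})$ does not depend on the followers' secrets.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th_async}]
(1) Fix a set $U$ of $f$ agents.
For an integer $\tau$, consider the scheduler that works in phases and delivers in each phase all pending messages in a fixed order, except that it holds the messages from $U$ until phase $\tau$.
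Let $F^\tau$ be the rule computed under this scheduler when all agents follow the protocol.
The proof of Theorem~\ref{th_rule} applies unchanged, so $F^\tau$ is $f$-valid and $t$-balanced.

Before phase $\tau$, the agents outside $U$ see exactly what they would see if $U$ were Byzantine and silent.
In that case they would agree on a decision after finitely many phases, with probability $1$.
Hence, as $\tau\to\infty$, $F^\tau$ converges to a rule $F$ that does not depend on $x_U$.
The limit is $f$-valid and $t$-balanced.
It remains so as a rule for the $n-f$ agents outside $U$: to check validity for $v$, give the agents of $U$ inputs other than $v$.
Now apply Theorem~\ref{th_bound} with $n-f$ agents.

(2) Theorem~\ref{th_exist} gives a rational, $f$-valid, $t$-balanced rule $F$ for $m$ agents, with $\E F_v=1/r$.
Run the protocol of Theorem~\ref{th_bcg} on the secrets $(x_i,\rho_i)$, and decide as in $\Pi_F$ from the pairs of the first $m$ members of $K$.
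If only $B$ deviates, at most $f$ of these pairs are false, so the protocol is $f$-tolerant.

Let $S=B\cup C$.
Whether or not $C$ deviates, $K$ and the pairs of $K\cap S$ are independent of the secrets outside $S$.
At most $t$ of the $m$ pairs that are used come from $S$, and $m>t$.
So the followers' decision is uniform.
It is the outcome if $C$ follows the protocol, and otherwise the outcome is this value or $\bot$.
Robustness follows from solution preference.
\end{proof}

\section{Discussion}

In synchronous complete networks, the limit on robust consensus comes from the decision rule.
A mediator would improve the tolerable value of $k+f$ by at most $O(\sqrt{n\log n})$.
The input distribution enters only through its rarest value, so the gap between binary and multi-valued consensus found in \cite{AHJS} is one end of a continuous trade-off: with $r$ values, $p$ is at most $1/r$.

Two features of the model are essential for the impossibility results.
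The first is that preferences are unrelated to inputs.
If every agent preferred its own input bit, a false report would not help it under majority.
The second is that the equilibrium is exact.
Appendix~\ref{sec_approx} shows, for uniform inputs, how far the threshold moves when this is relaxed.

We leave the following questions open:
\begin{itemize}
\item What is the true order of the error term? Our two bounds differ by $9\sqrt{n\ln n}$, so they say little about small networks.
\item What is the asynchronous threshold when $k$ is linear in $n$? The two parts of Theorem~\ref{th_async} do not match there.
\item Which incomplete networks attain the threshold of the complete network?
\end{itemize}

\appendix

\section{Approximate Equilibria for Uniform Inputs}\label{sec_approx}

Call an $f$-tolerant protocol \emph{$\varepsilon$-robust} if it satisfies Definition~\ref{def_robust}, except that a deviation may increase an expected utility by up to $\varepsilon$.

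\begin{theorem}
Let $\mu$ be uniform on $r$ values, fix $r$ and $\gamma>0$, and consider the synchronous complete network.
\begin{enumerate}
\item If $k+(r+1)f\le(1-\gamma)n$, there is an $\varepsilon$-robust protocol with $\varepsilon=re^{-2\gamma^2n/r^2}$.
\item If $k+(r+1)f\ge(1+\gamma)n$ and $n$ is large enough, no protocol is $\varepsilon$-robust with $\varepsilon=k/(3rn)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $F(x)$ be uniform on the values that appear more than $f$ times in $x$.
There is such a value because $n>rf$.
Also $n>k+3f$, so Lemma~\ref{lem_compile} applies to $\Pi_F$.
Let $\mathcal A$ be the event that every value is the input of more than $f$ agents outside $B\cup C$.
Since $(n-t)/r-f\ge\gamma n/r$, Hoeffding's inequality gives $\Pr[\mathcal A]\ge1-\varepsilon$.
Given $\mathcal A$, the value $v^*$ is uniform.
Writing $\bar u=\frac1r\sum_vu_i(v)$, a member $i$ of the coalition gets at least $\Pr[\mathcal A]\bar u$ by following the protocol, and at most $\Pr[\mathcal A]\bar u+\varepsilon$ after a deviation.

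(2) Let $F$ be the rule computed by an $f$-tolerant protocol, which is $f$-valid.
Since $t<n$, the hypothesis gives $f>\gamma n/r$, so $f\ge\lceil\sqrt n\rceil$ for large $n$.
Choose a set $S$ whose complement has $\max(n-t,\lceil\sqrt n\rceil)$ agents.
Then $k\le|S|\le t$.
Let $G_v(y)=\E[F_v\mid x_S=y]$, and choose $v$ and $y^+$ with $G_v(y^+)\ge1/r$.

Let $y^-$ be a vector that does not contain $v$.
Given $x_S=y^-$, the value $v$ can be decided only if more than $f$ agents outside $S$ hold it.
If there are $\lceil\sqrt n\rceil$ agents outside $S$, this is impossible.
If there are $n-t$, it has probability $o(1)$, because $f-(n-t)/r\ge\gamma n/r$.
Thus $G_v(y^-)=o(1)$.

Pass from $y^-$ to $y^+$ by changing at most $k$ coordinates at a time.
This takes at most $2n/k$ steps, so some step $y\to y'$ increases $G_v$ by at least $(1/r-o(1))k/(2n)$.
Let $C\subseteq S$ be a set of size $k$ that contains the changed coordinates.
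Its members have true inputs $y_C$, and utility $1$ for $v$ and $0$ otherwise.
The agents of $B=S\setminus C$ are Byzantine and run the protocol on $y_B$.
By acting on $y'_C$ the coalition gains the above amount, less at most the probability that no agent outside $S$ holds $v$.
That probability is at most $(1-1/r)^{\sqrt n}=o(1/n)$, so for large $n$ the gain exceeds $k/(3rn)$.
\end{proof}

\end{document}
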